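\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\epsilon}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\trnorm}[1]{\lVert #1\rVert_{\Sigma}}
\newcommand{\maxnorm}[1]{\lVert #1\rVert_{\max}}
\newcommand{\sch}[2]{\lVert #1\rVert_{(#2)}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Max-Norm Guarantees Against Arbitrary Low-Rank Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how large a max-norm ball must be in order to fit every matrix with entries in $[-1,1]$ as well as its best rank-$r$ approximation does. The usual radius $\sqrt r$ is justified only when that approximation is itself bounded, and it need not be. We show that, for excess mean-squared-error $\e$, the necessary and sufficient radius is of order $\sqrt{r\cdot\min\{r,\log\log(1/\e)\}}$, whatever the dimensions. In particular, matching the truncated SVD with no excess error takes radius $\Theta(r)$. For mean-absolute-error, the radius needed for no excess error is again $r$, up to a factor $\mathbf{O}(\log\log r)$. As a consequence, max-norm reconstruction of a bounded matrix needs no spikiness assumption on its low-rank approximation.
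\end{abstract}

\section{Introduction}

We study the reconstruction of a matrix $Y\in\R^{n\times m}$ with bounded entries, say $|Y|_\infty\le1$, from a random sample of those entries. The goal is an estimate whose error is not much larger than that of the best matrix $M$ of rank at most $r$.

A standard method is to minimize the empirical error over a max-norm ball. \citet{FS} showed that, at any fixed accuracy, the ball of radius $\sqrt r$ yields a guarantee from a number of observations linear in $n+m$, with no independence assumption on the residual $Y-M$. Rank enters their max-norm guarantees through the inequality
\begin{equation}\label{eq:john}
\maxnorm{M}\le\sqrt{\rank(M)}\cdot|M|_\infty\;,
\end{equation}
and so they assume $|M|_\infty\le1$. Such ``no spikiness'' assumptions are common \citep{NW,CZ,DPBW}, and \citeauthor{FS} show that some control of spikiness is necessary for squared-error reconstruction. In their counterexample, however, the spiky matrix is $Y$. In applications it is $Y$ that we know to be bounded, for instance because it holds ratings, and a bounded matrix can have only spiky near-optimal approximations of rank $r$. Does a max-norm ball still compete with these? If so, with what radius?

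We answer this question for squared error, up to universal constants. To come within $\e$ of the mean-squared-error of every rank-$r$ matrix, the radius must be, and need only be,
\begin{equation}\label{eq:intro}
\Theta\left(\sqrt{r\cdot\min\{r,\ \log\log(1/\e)\}}\right)\;.
\end{equation}
Thus no constant multiple of $\sqrt r$ suffices, but the price of dropping the assumption on $M$ is only doubly logarithmic in the accuracy. A direct spectral argument gives $\sqrt{r/\e}$. Moreover, the price is bounded: the projection of $Y$ onto a ball of radius $\mathbf{O}(r)$ is always at least as close to $Y$ as its rank-$r$ truncated SVD. We prove a nearly sharp version of this last statement for absolute error, and show that there the exponent $1/2$ fails even at fixed accuracy.

The proof removes the spikes of $M$. Clipping individual entries gives no control of the rank. We instead find a staircase-shaped region on which $M$ is large on average, and outside of which it is small on average at every scale. We then refill this region by solving a completion problem, whose dual solution inherits a low-rank structure from $M$.

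\paragraph{Notation.}
Elementwise $\ell_p$ norms are written $|X|_p$. The $\ell_p$ norm of the singular values is $\sch{X}{p}$, so that $\sch{X}{1}=\trnorm{X}$ is the trace-norm, $\sch{X}{2}=|X|_2$, and $\sch{X}{\infty}=\|X\|_2$ is the spectral norm. We write $\ip{X}{Z}=\sum_{ij}X_{ij}Z_{ij}$. Logarithms are to base $2$, and $c,C$ are positive universal constants which may change from line to line.

\section{The Max-Norm and the Competitive Radius}\label{sec:defs}

\begin{definition}
The {\bf max-norm} of $X$ is $\maxnorm{X}=\min_{X=UV^T}(\max_i|U_{(i)}|_2)(\max_j|V_{(j)}|_2)$, where $U_{(i)}$ and $V_{(j)}$ are the rows of $U$ and $V$.
\end{definition}

For $p\in\{1,2\}$, let $L_p(X)=\frac1{nm}|Y-X|_p^p$.

\begin{definition}
The {\bf competitive radius} $A_p(r,\e)$ is the infimum of all $A$ with the following property. For all $n,m$ and all $Y,M\in\R^{n\times m}$ with $|Y|_\infty\le1$ and $\rank(M)\le r$,
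$$\min_{\maxnorm{X}\le A}L_p(X)\le L_p(M)+\e\;.$$
\end{definition}

One cannot obtain a good bound on this radius by applying \eqref{eq:john} to a well-chosen matrix of rank $r$. For $n\ge16$, let $Y\in\R^{n\times n}$ have $Y_{nn}=0$, ones in the rest of the last row and column, and $4/\sqrt n$ elsewhere. Changing the corner to $\sqrt n/4$ gives a rank-one matrix with $L_2=\e:=1/(16n)$. Now take any rank-one matrix with $L_2\le2\e$. Without the corner, its last row and last column each have norm at least $\sqrt n/2$, while its main block has Frobenius norm at most $5\sqrt n$. Its corner therefore has magnitude at least $\sqrt n/20=1/(80\sqrt\e)$.

We will bound the max-norm through weighted trace-norms. For probability vectors $\xi\in\R^n$ and $\zeta\in\R^m$, let $\|X\|_{\xi,\zeta}=\trnorm{\diag(\xi)^{1/2}X\diag(\zeta)^{1/2}}$. Then \citep{LSS}
\begin{equation}\label{eq:lss}
\maxnorm{X}=\max_{\xi,\zeta}\|X\|_{\xi,\zeta}\;,\qquad\text{and in particular}\quad\trnorm{X}\le\sqrt{nm}\,\maxnorm{X}\;.
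\end{equation}
The next lemma lets us choose $X$ after seeing the weights.

\begin{lemma}\label{lem:minimax}
If $\mathcal C\subset\R^{n\times m}$ is nonempty, compact and convex, then $\min_{X\in\mathcal C}\maxnorm{X}=\max_{\xi,\zeta}\min_{X\in\mathcal C}\|X\|_{\xi,\zeta}$.
\end{lemma}
\begin{proof}
The function $\|X\|_{\xi,\zeta}$ is continuous, and convex in $X$. For positive weights it equals $\min_{X=UV^T}\frac12(\sum_i\xi_i|U_{(i)}|_2^2+\sum_j\zeta_j|V_{(j)}|_2^2)$, so it is concave in $(\xi,\zeta)$. Apply the minimax theorem to \eqref{eq:lss}.
\end{proof}

\section{Approximation and Reconstruction Guarantees}

We state the bounds on the radius first, for squared error (Theorem~\ref{thm:l2}) and for absolute error (Theorem~\ref{thm:l1}). For $0\le\e\le1/2$, write
$$\lambda(r,\e)=\min\{r,\ \log\log(4/\e)\}\;,\qquad\lambda(r,0)=r\;.$$

\begin{theorem}\label{thm:l2}
For all $r\ge1$ and $0\le\e\le1/2$,
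$$c\sqrt{r\,\lambda(r,\e)}\ \le\ A_2(r,\e)\ \le\ C\sqrt{r\,\lambda(r,\e)}\;.$$
\end{theorem}

\begin{theorem}\label{thm:l1}
For all $r\ge1$:
\begin{itemize}
\item[a.] {\bf No excess error.} $r/8\le A_1(r,0)\le Cr\log\log(4r)$.
\item[b.] {\bf Fixed excess error.} $A_1(r,1/2)\ge c\,r^{1/2+c}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:product}
The matrix $X$ in the upper bounds can be chosen to work for all $Y$ with $|Y|_\infty\le1$ at once. The same bounds also hold for the error $L_p(X)=\sum_{ij}\mu_i\nu_j|Y_{ij}-X_{ij}|^p$ under any product distribution $\mu\times\nu$.
\end{remark}

Combined with known generalization bounds, these results give reconstruction guarantees whose only assumption on $Y$ concerns the range of its entries.

\begin{theorem}\label{thm:rec}
Let $|Y|_\infty\le1$, and let $S$ consist of $s$ independent draws from an unknown product distribution on $[n]\times[m]$, under which $L_p$ is also measured. Let
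$$\hat X(S)\in\arg\min_{\maxnorm{X}\le A}\sum_{(i,j)\in S}|Y_{ij}-X_{ij}|^p\;.$$
\begin{itemize}
\item[a.] {\bf Squared error.} Let $p=2$, $0<\e\le1/2$, $A=C\sqrt{r\lambda(r,\e)}$ and $\sigma^2=\inf_{\rank(M)\le r}L_2(M)$. Then $L_2(\hat X(S))\le\sigma^2+2\e$ with probability at least $1-\delta$, provided that
$$s\ge C\cdot\frac{A^2}{\e}\cdot\frac{\sigma^2+\e}{\e}\cdot\left((n+m)\log^3(A/\e)+\log(1/\delta)\right)\;.$$
\item[b.] {\bf Absolute error.} Let $p=1$ and $A=Cr\log\log(4r)$. Then
$$\mathbf E\,L_1(\hat X(S))\le\inf_{\rank(M)\le r}L_1(M)+CA\sqrt{(n+m)/s}\;.$$
\end{itemize}
\end{theorem}

\begin{remark}
The lower bounds concern the ball itself, so more data cannot overcome them. For any constant $C$ and large $r$, there is a bounded $Y$ on which the estimator with radius $C\sqrt r$ is strictly worse than the best rank-$r$ approximation, even when every entry is observed.
\end{remark}

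We prove the upper bounds and Remark~\ref{rem:product} in Section~\ref{sec:upper}, using a completion lemma proved in the Appendix. Section~\ref{sec:lower} gives the lower bounds of Theorems~\ref{thm:l2} and~\ref{thm:l1}a, Section~\ref{sec:walsh} proves Theorem~\ref{thm:l1}b, and Section~\ref{sec:rec} proves Theorem~\ref{thm:rec}.

\subsection{Proof of the upper bounds in Theorems~\ref{thm:l2} and~\ref{thm:l1}}\label{sec:upper}

We need two lemmas. The first finds the region on which $M$ will be changed. A set $D\subset[n]\times[m]$ is a \emph{Young diagram} if it is closed under decreasing either coordinate.

\begin{lemma}\label{lem:stair}
Let $E\in\R^{n\times m}$ be nonnegative and let $K>0$. There are a Young diagram $D$ and maps $\rho:[n]\to[n]$, $\rho':[m]\to[m]$, each at most two-to-one and with $\rho(i)\le i$, $\rho'(j)\le j$, such that $B=\{(i,j):(\rho(i),\rho'(j))\in D\}$ satisfies
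\begin{equation}\label{eq:heavy}
\sum_{(i,j)\in B}E_{ij}\ge K|D|\;,
\end{equation}
and, for every integer $h\ge1$, every column $j_0$ and every row $i_0$,
\begin{equation}\label{eq:light}
\sum_{i:\ \rho(i)\le h,\ (i,j_0)\notin B}E_{ij_0}\le Kh\;,\qquad
\sum_{j:\ \rho'(j)\le h,\ (i_0,j)\notin B}E_{i_0j}\le Kh\;.
\end{equation}
\end{lemma}
\begin{proof}
For permutations $\phi$ of $[n]$ and $\phi'$ of $[m]$, set $\rho(i)=\min\{i,\phi(i)\}$ and $\rho'(j)=\min\{j,\phi'(j)\}$. These maps are at most two-to-one. Choose $\phi,\phi',D$ to maximize $\sum_BE_{ij}-K|D|$. Comparison with $D=\emptyset$ gives \eqref{eq:heavy}.

By symmetry it is enough to prove the first part of \eqref{eq:light}, and we may assume $h\le n$. Let $g_1\ge\dots\ge g_m$ be the column heights of $D$. Then $(i,j)\in B$ exactly when $\rho(i)\le\max\{g_j,g_{\phi'(j)}\}$. Raise $g_{\phi'(j_0)}$ to $\max\{g_{\phi'(j_0)},h\}$, sort the heights again, and compose $\phi'$ with the sorting permutation. Neither $g_j$ nor $g_{\phi'(j)}$ decreases for any $j$. So the new region contains $B$, and it also contains every $(i,j_0)$ with $\rho(i)\le h$. Since $|D|$ has grown by at most $h$, maximality gives the claim.
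\end{proof}

The second lemma refills the region. Suppose each row and column of a matrix $W$ has a label in $[N]$, where $N\ge2$, and no label is used by both a row and a column. Let $W_{xy}$ be the block with row label $x$ and column label $y$. For nonnegative weights $\pi_1,\dots,\pi_N$, let $\|W\|_\pi$ be the trace-norm of the matrix with blocks $\sqrt{\pi_x\pi_y}\,W_{xy}$.

\begin{lemma}\label{lem:complete}
Let $(p,q)$ be $(2,2)$ or $(1,\infty)$. Suppose that $\rank(W)\le r$, that $\sch{W_{xy}}{q}\le1$ whenever $x<y$, and that $\sum_x\pi_x\le4$. Then there is a matrix $\tilde W$ with
$$\tilde W_{xy}=W_{xy}\ \text{ for }x<y\;,\qquad|\tilde W_{xy}|_2\le\frac{2^{(x-y)/8}}{800}\ \text{ for }x>y\;,$$
such that $\|\tilde W\|_\pi\le C\sqrt{r\min\{r,\log N\}}$ if $p=2$, and $\|\tilde W\|_\pi\le Cr\log\log(4r)$ if $p=1$.
\end{lemma}

Now fix $p$, $\e$, and $M$ of rank at most $r$. Let $\mathcal C$ be the set of $X$ such that $L_p(X)\le L_p(M)+\e$ for every $Y$ with $|Y|_\infty\le1$. It is compact and convex, and contains $M$. By Lemma~\ref{lem:minimax}, it suffices to fix $\xi,\zeta$ and find $X\in\mathcal C$ with $\|X\|_{\xi,\zeta}$ at most the claimed bound. Order the rows and columns so that $\xi$ and $\zeta$ are nonincreasing, and apply Lemma~\ref{lem:stair} with $E_{ij}=|M_{ij}|^p$ and $K=400$.

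\paragraph{Good and bad blocks.}
For integers $0\le a\le\log n$ and $0\le b\le\log m$, define the classes
$$I_a=\{i:2^a\le\rho(i)<2^{a+1}\}\;,\qquad J_b=\{j:2^b\le\rho'(j)<2^{b+1}\}\;,$$
so that $|I_a|\le2^{a+1}$ and $|J_b|\le2^{b+1}$. Call the block $I_a\times J_b$ \emph{bad} if $(2^a,2^b)\in D$, and \emph{good} otherwise. The bad blocks cover $B$. For bad $(a,b)$, the integer points of $(2^{a-1},2^a]\times(2^{b-1},2^b]$ lie in $D$, and these sets are disjoint. Hence
\begin{equation}\label{eq:badmass}
\sum_{(a,b)\text{ bad}}2^{a+b}\le4|D|\;.
\end{equation}
On a good block, \eqref{eq:light} bounds the column sums of $E$ by $K2^{a+1}$ and the row sums by $K2^{b+1}$. Summing over columns when $p=2$, and using Schur's test when $p=1$, gives
\begin{equation}\label{eq:good}
\sch{M_{I_a\times J_b}}{q}\le2K\cdot2^{(a+b)/2}\qquad\text{for good }(a,b)\;.
\end{equation}

\paragraph{Construction of $X$.}
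Discard the row classes with $2^{a+1}\le\e n/4$ and the column classes with $2^{b+1}\le\e m/4$, and set $X=0$ on them. This affects at most $\e n/2$ rows and $\e m/2$ columns, so at most $\e nm$ entries. Let $N\ge2$ be the total number of retained classes, counting empty ones. If $\e>0$, then $N\le2\log(16/\e)$.

List the retained row classes by decreasing $a$, and the retained column classes by increasing $b$. The bad pairs are closed under decreasing $a$ or $b$. We can therefore merge the two lists so that $I_a$ precedes $J_b$ exactly when $(a,b)$ is good. Label each class by its position in the merged list. If $I_a$ and $J_b$ have labels $x$ and $y$, set
$$W_{xy}=\frac{M_{I_a\times J_b}}{2K\cdot2^{(a+b)/2}}\;,\qquad\pi_x=2^a\xi_{2^a}\;,\qquad\pi_y=2^b\zeta_{2^b}\;.$$
Then $\rank(W)\le r$. Monotonicity gives $\sum_a2^a\xi_{2^a}\le2$, and likewise for $\zeta$. By \eqref{eq:good}, Lemma~\ref{lem:complete} applies, and we define
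$$X_{I_a\times J_b}=2K\cdot2^{(a+b)/2}\,\tilde W_{xy}\;.$$
For $i\in I_a$ we have $i\ge\rho(i)\ge2^a$, so $2^a\xi_i\le\pi_x$, and similarly for columns. Thus $\|X\|_{\xi,\zeta}\le2K\|\tilde W\|_\pi$, which is the claimed bound.

\paragraph{The error of $X$.}
It remains to show that $X\in\mathcal C$. Consider a retained bad block $(a,b)$ and call $k=x-y\ge1$ its \emph{depth}. The $k-1$ classes listed between $J_b$ and $I_a$ are $I_{a+1},\dots,I_{a+u}$ and $J_{b+1},\dots,J_{b+v}$ for some $u,v\ge0$, and both $(a+u,b)$ and $(a,b+v)$ are bad. So, with $h=\lceil(k-1)/2\rceil$, at least one of $(a+h,b)$ and $(a,b+h)$ is bad. By \eqref{eq:badmass}, the sum of $2^{a+b}$ over blocks of depth $k$ is at most $8|D|\,2^{-(k-1)/2}$. Each such block has $|X_{I_a\times J_b}|_2^2\le2^{a+b}2^{k/4}$, because $2K=800$. The sum of $X_{ij}^2$ over the retained bad blocks is therefore at most
$$8\sqrt2\,|D|\sum_{k\ge1}2^{-k/4}\le60|D|\;.$$

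Let $|Y|_\infty\le1$. The bad blocks have at most $16|D|$ entries, and $|Y_{ij}-X_{ij}|^p\le2+2X_{ij}^2$. So the total error of $X$ on the retained bad blocks is at most $152|D|$. On the other hand, $|B|\le4|D|$ and \eqref{eq:heavy} give
$$\sum_{(i,j)\in B}|Y_{ij}-M_{ij}|^p\ge\sum_{(i,j)\in B}\left(\tfrac12|M_{ij}|^p-1\right)\ge196|D|\;.$$
The retained good blocks are disjoint from $B$, and $X=M$ on them. The discarded entries contribute at most $\e nm$ to the error of $X$. Hence $L_p(X)\le L_p(M)+\e$, as required.

\paragraph{Product distributions.}
If $\mu,\nu$ are positive and rational, duplicate rows and columns in proportion to their probabilities, apply the uniform result, and average $X$ over the copies. Averaging increases neither the max-norm nor, by convexity, the error. General $\mu,\nu$ follow by compactness of the max-norm ball. This proves Remark~\ref{rem:product}.\qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:l2} and~\ref{thm:l1}a}\label{sec:lower}

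By the same duplication and averaging, we may use any rational product distribution. We build a matrix of rank at most $\ell$ whose upper triangle is bounded but carries $\ell$ orthogonal scales, and we give the lower triangle very little weight.

Fix $1\le\ell\le r$ and let $N=2^{\ell+1}$. For $l\in[\ell]$, split $[N]$ into consecutive intervals $I_{l,1},I_{l,2},\dots$ of length $2^{l+1}$. For each such interval $I$, let $a_I,b_I\in\R^N$ vanish outside $I$, and take the values $(1,-1,0,0)$ and $(0,0,1,-1)$ on the four quarters of $I$. Define
$$G=\sum_Ia_Ib_I^T\;,\qquad Z=\sum_I\frac2{|I|}\,a_Ib_I^T\;.$$
The matrices $a_Ib_I^T$ have disjoint supports, all strictly above the diagonal, so $G$ is the sign pattern of $Z$. The $a_I$ are distinct Haar functions, hence orthogonal, with squared norm $|I|/2$. The same holds for the $b_I$. Therefore
\begin{equation}\label{eq:haar}
\|Z\|_2=1\;,\qquad|Z|_1=\sum_I|I|/2=\ell N/2\;.
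\end{equation}
Next, let
$$M^0=\frac12\sum_{l=1}^\ell\Big(\sum_t(4\ell)^{t}a_{I_{l,t}}\Big)\Big(\sum_t(4\ell)^{-t}b_{I_{l,t}}\Big)^T\;.$$
The products with equal indices $t$ sum to $G/2$. At an entry with $x\le y$, each level $l$ contributes at most one other product, of magnitude at most $\frac12\cdot\frac1{4\ell}$. Thus
\begin{equation}\label{eq:M0}
|M^0_{xy}-\tfrac12G_{xy}|\le\tfrac18\ \text{ for }x\le y\;,\qquad|M^0_{xy}|\le\tfrac\ell2(4\ell)^{x-y}\ \text{ for }x>y\;.
\end{equation}
Let $Y^0$ agree with $M^0$ for $x\le y$ and vanish for $x>y$. Let $H$ be a $d\times d$ Hadamard matrix, where $d$ is the largest power of two with $d\le r/\ell$. Set $M=M^0\otimes H$ and $Y=Y^0\otimes H$. Then $\rank(M)\le r$ and $|Y|_\infty\le1$.

Put $\gamma=1/(32N\ell^4)$. Give each row in block $x$ probability proportional to $\gamma^x$, and each column in block $y$ probability proportional to $\gamma^{-y}$. Block $(x,y)$ then has probability $\kappa\gamma^{x-y}$, where $\kappa\ge\gamma^N/N^2$. By \eqref{eq:M0}, for both values of $p$,
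$$L_p(M)\le\kappa N\,\frac{\ell^2}4\sum_{k\ge1}(16\ell^2\gamma)^k\le\frac\kappa4\;.$$
Suppose $\e\le\kappa/2$ and $L_p(X)\le L_p(M)+\e$. Each block with $x<y$ has probability at least $\kappa/\gamma$, so the mean absolute error of $X$ on it is at most $\gamma^{1/p}\le1/8$. By \eqref{eq:M0}, $d^{-2}\ip{H}{X_{xy}}$ is then within $1/4$ of $G_{xy}/2$. Using \eqref{eq:haar} and \eqref{eq:lss},
$$\frac{d^2\ell N}8=\frac{d^2|Z|_1}4\le\ip{Z\otimes H}{X}\le\sqrt d\,\trnorm{X}\le Nd^{3/2}\maxnorm{X}\;.$$
We conclude that
\begin{equation}\label{eq:lower}
A_p(r,\e)\ge\frac{\ell\sqrt d}8\ge\frac{\sqrt{r\ell}}{12}\qquad\text{whenever }\e\le\kappa/2\;.
\end{equation}
Taking $\ell=r$ gives $A_p(r,0)\ge r/8$.

Now let $\e>0$. Since $\ell\le N/4$ and $N\ge4$, we have $8/\kappa\le8N^2(N^5/8)^N\le N^{5N}\le2^{N^3}$. So \eqref{eq:lower} applies when $\log\log(4/\e)\ge3(\ell+1)$. If $\log\log(4/\e)\ge6$, take $\ell=\min\{r,\lfloor\frac13\log\log(4/\e)\rfloor-1\}$, which is at least $\lambda(r,\e)/9$.

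Otherwise we only need a bound of order $\sqrt r$. Take $Y=M=H$, of size $d\in(r/2,r]$, under the uniform distribution. Then $L_2(X)\le1/2$ implies $d^2/4\le\ip HX\le d^{3/2}\maxnorm X$, so $\maxnorm X\ge\sqrt d/4$.\qed

\subsection{Proof of Theorem~\ref{thm:l1}b: absolute error at fixed accuracy}\label{sec:walsh}

This part follows from the low-rank $\ell_1$ approximation of Walsh--Hadamard matrices due to \citet{Mal}, which builds on \citet{AW}. We include a version of their argument for completeness.

Index rows and columns by $x,y\in\{0,1\}^k$. Write $t=\sum_ix_iy_i$ and $Y_{xy}=(-1)^t$. If $x$ and $y$ both have weight at most $0.51k$, let $M_{xy}=\sum_{j\le0.49k}\binom tj(-2)^j$. Set the remaining entries, an $\mathbf{o}(1)$ fraction, to zero. Since $\binom tj=\sum_{|T|=j}\prod_{i\in T}x_iy_i$, we have $\rank(M)\le2^{\mathsf h(0.49)k}$, where $\mathsf h$ is the binary entropy.

Among the entries of the first kind, $M_{xy}=Y_{xy}$ unless $t>0.49k$. In that case $x$ and $y$ are at Hamming distance at most $0.04k$, which happens for at most a $2^{(\mathsf h(0.04)-1)k}$ fraction of all pairs. The error at such a pair is at most $2^t\sum_{i\le0.02k}\binom ki\le2^{(0.51+\mathsf h(0.02))k}$. As $0.51+\mathsf h(0.02)+\mathsf h(0.04)<0.9$, we get $L_1(M)=\mathbf{o}(1)$.

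By \eqref{eq:lss}, every $X$ has $L_1(X)\ge1-4^{-k}\ip YX\ge1-2^{-k/2}\maxnorm X$. With $k=\lfloor\log r/\mathsf h(0.49)\rfloor$, this gives $A_1(r,1/2)\ge(\frac12-\mathbf{o}(1))2^{k/2}$. Since $\mathsf h(0.49)<1$, the claim follows for large $r$. For small $r$, the example $Y=M=(1)$ gives $A_1(r,1/2)\ge1/2$.\qed

\subsection{Proof of Theorem~\ref{thm:rec}}\label{sec:rec}

On every sample of size $s$, the max-norm ball of radius $A$ has Rademacher complexity at most $12A\sqrt{(n+m)/s}$ \citep{SS}. We use two consequences of this, in the form given by \citet[Section~3.1]{FS}. Both hold for independent draws from any distribution. Let $L^*$ be the least error attained in the ball.

For absolute error, $\mathbf E\,L_1(\hat X(S))\le L^*+CA\sqrt{(n+m)/s}$ \citep{BM}. Theorem~\ref{thm:l1}a and Remark~\ref{rem:product} give $L^*\le\inf_ML_1(M)$, which proves part b.

For squared error, the predictions are bounded by $A\ge1$ and the loss by $(A+1)^2$. For $s\ge C(n+m)$, the bound of \citet{SST} then gives, with probability at least $1-\delta$,
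$$L_2(\hat X(S))\le L^*+C\left(\sqrt{L^*\Delta}+\Delta\right)\;,\qquad\Delta=\frac{A^2}s\left((n+m)\log^3\frac s{n+m}+\log\frac1\delta\right)\;.$$
Theorem~\ref{thm:l2} and Remark~\ref{rem:product} give $L^*\le\sigma^2+\e$. Since $\sigma^2\le1$, the stated sample size ensures $\Delta\le c\,\e^2/(\sigma^2+\e)$, which proves part a.\qed

\section{Comparison to prior work}

\subsection{Comparison with bounds on the max-norm in terms of rank}

Inequality \eqref{eq:john} is classical; see \citet{LMSS} or \citet[Lemma~1]{FS}. It settles our question when $Y$ has rank $r$. It also applies to approximation in $\ell_\infty$, as in work on approximate rank \citep{LS}, since there a good approximation is automatically bounded. \citet{FS} further bound $\maxnorm M$ under incoherence assumptions.

We have not found the competitive radius studied for average error. The best bound we know how to get from standard arguments is $A_2(r,\e)\le\sqrt{r/\e}$. To see it, take the SVD $Y=\sqrt{nm}\sum_k\sigma_ku_kv_k^T$ and keep the terms with $k\le r$ and $\sigma_k^2\ge\e/r$. This costs at most $\e$. Boundedness of $Y$ gives $n\sum_k\sigma_k^2u_k(i)^2\le1$, so the kept terms satisfy $n\sum_k\sigma_ku_k(i)^2\le\sqrt{r/\e}$, and likewise for columns. Theorem~\ref{thm:l2} replaces $1/\e$ by $\min\{r,\log\log(4/\e)\}$, and shows that this is optimal. By the example in Section~\ref{sec:defs}, the improvement requires matrices $X$ of rank greater than $r$.

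\subsection{Comparison with reconstruction guarantees}

The low-rank guarantees for the max-norm in \citet{FS} and \citet{CZ} concern a bounded, or incoherent, target. Relative to these, the advantages of Theorem~\ref{thm:rec}a are:
\begin{itemize}
\item The benchmark $\sigma^2$ is the error of the best rank-$r$ matrix, with no restriction on its entries.
\item The radius depends only on $r$, $\e$ and the range of the data.
\end{itemize}
The estimator and the generalization analysis are those of \citeauthor{FS}. Their sample size grows only by a factor $\mathbf{O}(\lambda(r,\e))$, where the spectral bound above would cost a factor $1/\e$. We do require $Y$ to be bounded, while they allow large residuals.

Some trace-norm estimators are already known to compete with unrestricted low-rank matrices. Under uniform sampling and with bounded observations, the oracle inequality of \citet{KLT} gives excess squared error $\mathbf{O}(r(n+m)\log(n+m)/s)$. This has a better dependence on $\e$ than Theorem~\ref{thm:rec}a, but has a logarithm of the dimension, and the estimator uses the sampling distribution. \citet{FSSS} handle unknown marginals with a weighted trace-norm, at a square-root rate and again with such a logarithm. Neither result bounds the approximation error of a max-norm ball.

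\subsection{Related techniques}

Lemma~\ref{lem:stair} is in the spirit of the rising sun lemma and the Calder\'on--Zygmund decomposition. In Lemma~\ref{lem:complete}, filling the lower triangle with zeros would cost the factor $\log N$ of triangular truncation \citep{KP}. The closest relative we know of the bound $\mathbf{O}(r)$ is the estimate $\|f(T)\|\le\mathbf{O}(r)\|f\|_{H^\infty}$ for power-bounded $r\times r$ matrices \citep[see][]{Nik}. By duality, this corresponds to completing a scalar Toeplitz matrix, with no constraint on the new entries. Lemma~\ref{lem:corner} below is a form of the description of block contractions due to \citet{Par} and \citet{DKW}. The matrix $Z$ in Section~\ref{sec:lower} is a Haar shift, a type of operator introduced by \citet{Pet}.

\section{Summary}

We determined how much the max-norm must be relaxed in order to serve as a surrogate for the rank when only the data are bounded. The main contributions are:
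\begin{itemize}
\item The sharp radius \eqref{eq:intro} for squared error, for every rank and accuracy.
\item A dimension-free radius, linear in $r$ for squared error and nearly linear for absolute error, at which the max-norm ball is never worse than any rank-$r$ matrix.
\item Reconstruction guarantees for the max-norm estimator, under any product distribution, with no assumption on the low-rank approximation.
\end{itemize}
Our results for absolute error are less complete. We do not know whether the factor $\log\log r$ in Theorem~\ref{thm:l1}a is needed; it arises only in the last step of the Appendix. At fixed accuracy, we know only that the exponent of $r$ is greater than $1/2$ and at most $1$.

\appendix
\section{Proof of the Completion Lemma}

We prove Lemma~\ref{lem:complete} by duality, with a log-determinant barrier. The following lemma passes the low rank of $W$ to the dual solution.

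\begin{lemma}\label{lem:corner}
Let $Z=\left(\begin{smallmatrix}P&Q\\R&S\end{smallmatrix}\right)$ satisfy $\|Z\|_2<1$, where blocks may be empty. If the upper right block of $Z(I-Z^TZ)^{-1}$ has rank at most $r$, then
$$Q=F-E_1R^TE_2\;,\qquad\text{with }\rank(F)\le r,\quad\|F\|_2\le2,\quad\|E_1\|_2,\|E_2\|_2\le1\;.$$
\end{lemma}
\begin{proof}
The matrix $G=\left(\begin{smallmatrix}I&-Z\\-Z^T&I\end{smallmatrix}\right)$ is positive definite, and the upper right block of $G^{-1}$ is $Z(I-Z^TZ)^{-1}$. Consider the principal submatrix of $G^{-1}$ indexed by the rows of $Q$ and the columns of $Q$. Its off-diagonal block has rank at most $r$. By the block inversion formula, so does the off-diagonal block of its inverse. That inverse is the Schur complement of $\left(\begin{smallmatrix}I&-R\\-R^T&I\end{smallmatrix}\right)$ in $G$, and its off-diagonal block is $-F$, where
$$F=Q+PR^T(I-RR^T)^{-1}S\;.$$
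Set $E_1=P(I-R^TR)^{-1/2}$ and $E_2=(I-RR^T)^{-1/2}S$, so that $F=Q+E_1R^TE_2$. These are contractions, since $P^TP+R^TR\preceq I$ and $RR^T+SS^T\preceq I$. Hence also $\|F\|_2\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\Lambda=\sqrt{\min\{r,\log N\}}$ if $p=2$, and $\Lambda=1$ if $p=1$. We assume $W\ne0$.

\medskip\noindent{\bf Step 1: reductions.}
The rows with a given label have rank at most $r$. Rotate them so that at most $r$ are nonzero, and delete the others. Do the same for the columns. At the end we restore the deleted rows and columns as zeros and rotate back, which changes none of the norms involved. So we may assume that every block has size at most $r\times r$.

The norm $\|\cdot\|_\pi$ is nondecreasing in $\pi$, so we may replace $\pi_x$ by $\frac1N+\sum_t\pi_t2^{-|x-t|/16}$. Then
$$\pi_x\ge1/N\;,\qquad\Pi:=\sum_x\pi_x\le C\;,\qquad\pi_t\le2^{|t-x|/16}\pi_x\;.$$
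Divide $[0,\Pi]$ into consecutive intervals of lengths $\pi_1,\dots,\pi_N$, with midpoints $z_1,\dots,z_N$. If $k=|x-y|\ge1$, then every $t$ from $x$ to $y$ has $\pi_t\le2^{k/32}\sqrt{\pi_x\pi_y}$. Therefore
\begin{equation}\label{eq:dist}
\frac1N\le|z_x-z_y|\le k\,2^{k/32}\sqrt{\pi_x\pi_y}\le C\,2^{k/16}\sqrt{\pi_x\pi_y}\;.
\end{equation}
Let $\hat W$ have blocks $\sqrt{\pi_x\pi_y}\,W_{xy}$, so $\rank(\hat W)\le r$. If a set $I$ of row labels lies entirely before a set $J$ of column labels, then for both $q=2$ and $q=\infty$,
\begin{equation}\label{eq:rect}
\sch{\hat W_{I\times J}}{q}\le\Big(\sum_{x\in I,\,y\in J}\pi_x\pi_y\sch{W_{xy}}{q}^2\Big)^{1/2}\le\frac{\pi(I)+\pi(J)}2\;.
\end{equation}

\medskip\noindent{\bf Step 2: an estimate for dual matrices.}
Let $Z$ have the shape of $W$, with $\|Z\|_2<1$. Suppose that $Z(I-Z^TZ)^{-1}$ agrees with a multiple of $\hat W$ on all blocks $x<y$. We claim that, for a universal constant $C_1\ge1$,
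\begin{equation}\label{eq:key}
\sum_{x<y}\ip{Z_{xy}}{\hat W_{xy}}\le C_1\Lambda\Big(r^{1/p}+\sum_{x>y}2^{(x-y)/16}\sqrt{\pi_x\pi_y}\,\sch{Z_{xy}}{p}\Big)\;.
\end{equation}

For $z\in[0,\Pi]$ and $h>0$, let $\Omega(z,h)=I\times J$, where $I$ is the set of row labels with $h\le z-z_x<2h$, and $J$ is the set of column labels with $h\le z_y-z<2h$. For a block with $x<y$, the integral
$$\iint\mathbf 1\{(x,y)\in\Omega(z,h)\}\,\frac{dz\,dh}{h^2}$$
is positive and finite. It is invariant under translating and rescaling $(z_x,z_y)$, so it equals a universal constant. If $\Omega(z,h)$ is nonempty, then $\pi(I)+\pi(J)\le2(z_{\max J}-z_{\min I})\le8h$. H\"older's inequality and \eqref{eq:rect} now give $\ip{Z_{\Omega(z,h)}}{\hat W_{\Omega(z,h)}}\le4h\sch{Z_{\Omega(z,h)}}{p}$. Integrating,
\begin{equation}\label{eq:cover}
\sum_{x<y}\ip{Z_{xy}}{\hat W_{xy}}\le C\int_0^\Pi\mathcal N_z(Q_z)\,dz\;,\qquad\mathcal N_z(F):=\int_0^\infty\sch{F_{\Omega(z,h)}}{p}\,\frac{dh}h\;.
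\end{equation}
Here $Q_z$ is the submatrix of $Z$ with $z_x<z<z_y$, and $\mathcal N_z$ is a seminorm on matrices of that shape.

For fixed $h\in[1,2)$, the rectangles $\Omega(z,2^lh)$, $l\in\mathbb Z$, have disjoint rows and disjoint columns. Passing to diagonal blocks does not increase the trace-norm, so $\sum_l\sch{F_{\Omega(z,2^lh)}}{p}\le\trnorm F$. Also, a nonempty rectangle has $2^lh\in[\frac1{4N},\Pi]$, so at most $C\log N$ of them are nonempty. For $p=2$, Cauchy--Schwarz therefore bounds the same sum by $C\sqrt{\log N}\,|F|_2$. Using $\trnorm F\le\sqrt r\,|F|_2$ when $p=2$, and integrating over $h\in[1,2)$, we get
\begin{equation}\label{eq:seminorm}
\mathcal N_z(F)\le C\Lambda\sch Fp\qquad\text{whenever }\rank(F)\le r\;.
\end{equation}

For $z\notin\{z_1,\dots,z_N\}$, split the rows and columns of $Z$ at $z$. Lemma~\ref{lem:corner} applies and gives $Q_z=F-E_1R^TE_2$, with $\rank(F)\le r$ and $\sch Fp\le2r^{1/p}$. The matrix $R$ is the sum of its blocks $Z_{xy}$, $z_y<z<z_x$, each padded with zeros. Each has rank at most $r$ by Step~1. Applying \eqref{eq:seminorm} term by term,
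$$\mathcal N_z(Q_z)\le C\Lambda\Big(r^{1/p}+\sum_{z_y<z<z_x}\sch{Z_{xy}}{p}\Big)\;.$$
When we integrate over $z$, the block $(x,y)$ receives weight $z_x-z_y$. So \eqref{eq:dist} and \eqref{eq:cover} prove \eqref{eq:key}.

\medskip\noindent{\bf Step 3: a first completion.}
Put $\beta_k=C_1\Lambda2^{k/16}$. Let $\mathcal K$ be the compact convex set of matrices $V$ with $V_{xy}=W_{xy}$ for $x<y$, and $\sch{V_{xy}}{q}\le\beta_{x-y}$ for $x>y$. By trace duality and the minimax theorem, $\min_{V\in\mathcal K}\|V\|_\pi=\max_{\|Z\|_2\le1}\Phi(Z)$, where
$$\Phi(Z)=\sum_{x<y}\ip{Z_{xy}}{\hat W_{xy}}-\sum_{x>y}\beta_{x-y}\sqrt{\pi_x\pi_y}\,\sch{Z_{xy}}{p}\;.$$
For $\theta>0$, the function $\Phi_\theta(Z)=\Phi(Z)+\frac\theta2\ln\det(I-Z^TZ)$ attains its maximum over $\|Z\|_2<1$ at some $Z_\theta$. It is differentiable in the blocks $x<y$, so on those blocks $\hat W=\theta Z_\theta(I-Z_\theta^TZ_\theta)^{-1}$. Hence \eqref{eq:key} applies to $Z_\theta$. For every $Z$ with $\|Z\|_2<1$ we obtain
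$$\Phi_\theta(Z)\le\Phi_\theta(Z_\theta)\le\Phi(Z_\theta)\le C_1\Lambda r^{1/p}\;.$$
Letting $\theta\to0$ and using continuity of $\Phi$, we find $V\in\mathcal K$ with $\|V\|_\pi\le C_1\Lambda r^{1/p}$. Its blocks $x>y$ satisfy $|V_{xy}|_2\le C_1\Gamma2^{(x-y)/16}$, where $\Gamma=\Lambda$ if $p=2$, and $\Gamma=\sqrt r$ if $p=1$.

\medskip\noindent{\bf Step 4: clearing a band.}
The matrix $V$ meets the required bound on the blocks $x>y$ except near the diagonal. Let $w$ be the least power of two with $2^{w/16}\ge800C_1\Gamma$, so that $w\le C\log(2\Gamma)$. Define
$$\tau_w(k)=\max\{0,1-|k|/w\}\;,\qquad\psi=2\tau_{2w}-\tau_w\;.$$
Then $0\le\psi\le1$, with $\psi(k)=1$ for $|k|\le w$ and $\psi(k)=0$ for $|k|\ge2w$. Multiplying block $(x,y)$ by $\tau_w(x-y)$ is an average of restrictions to diagonal blocks, taken over the $w$ partitions of $\mathbb Z$ into intervals of length $w$. It therefore does not increase $\|\cdot\|_\pi$. So multiplying by $\psi(x-y)$ increases $\|\cdot\|_\pi$ by a factor of at most $3$.

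Partition $\mathbb Z$ into intervals of length $2w$. Let $T$ agree with $W$ on the blocks $x<y$ whose labels lie in the same interval or in adjacent ones, and vanish elsewhere. These blocks split into $1+\log(2w)$ families of rectangles. One family pairs the row labels of each interval with the column labels of the next. Each other family pairs the row labels in the left half with the column labels in the right half, for all dyadic subintervals of a given length. Within a family, each label occurs at most once. By \eqref{eq:rect} and the rank bound, $\trnorm{\hat W_{I\times J}}\le r^{1/p}(\pi(I)+\pi(J))/2$ for each rectangle. Hence $\|T\|_\pi\le Cr^{1/p}\log w$.

Finally, set
$$\tilde W_{xy}=V_{xy}+\psi(x-y)\,(T_{xy}-V_{xy})\;.$$
If $x<y$, then either $T_{xy}=V_{xy}$ or $\psi(x-y)=0$, so $\tilde W_{xy}=W_{xy}$. If $k=x-y\in[1,w]$, then $\tilde W_{xy}=0$. If $k>w$, then $|\tilde W_{xy}|_2\le C_1\Gamma2^{k/16}\le2^{k/8}/800$. Moreover,
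$$\|\tilde W\|_\pi\le4\|V\|_\pi+3\|T\|_\pi\le Cr^{1/p}(\Lambda+\log w)\;.$$
Since $\log w\le C\Lambda$ when $p=2$, and $\log w\le C\log\log(4r)$ when $p=1$, this is the stated bound.
\end{proof}

\end{document}
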